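\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\steps}{\stackrel{*}{\mapsto}}
\newcommand{\backsteps}{\stackrel{*}{\mapsfrom}}
\newcommand{\moves}{\stackrel{*}{\rightsquigarrow}}
\newcommand{\tsteps}{\stackrel{*}{\Rightarrow}}
\newcommand{\con}[1]{\mathtt{#1}}
\newcommand{\rw}{\;\texttt{<=>}\;}
\newcommand{\keep}{\mathbin{\backslash}}

\title{Confluence of ground CHR without termination:
invariants, congruences and a decidable class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Christiansen and Kirkeby characterize confluence of a terminating program of
Constraint Handling Rules (CHR), under an invariant and modulo an equivalence,
by critical corners that may have to be split into infinitely many cases.
We give a critical corner criterion that needs no termination.
It applies to ground states of range-restricted programs without built-ins in
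rule bodies, to any congruence, and to any invariant closed under that congruence.
The criterion is necessary and sufficient for the Church--Rosser property modulo the
congruence. This property is confluence when the congruence is the identity,
and confluence modulo equivalence when every state has a normal form.

For function-free programs that compare rational numbers, we show that finitely
many cases suffice and that the property is decidable, under two conditions.
The invariant must be local (e.g., a Boolean combination of patterns) and must
bound the number of constraints with two or more arguments. The congruence must
be given by finitely many equations, which must act blockwise unless every state
has a normal form. In particular, confluence is decidable for all such programs
with at most unary constraints, terminating or not.
Three undecidability results delimit the class.
\end{abstract}

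\section{Introduction}
In a confluent program, no choice between rules is ever final: computations that
have diverged can always be brought together again. Two relaxations make this
notion useful for Constraint Handling Rules, CHR. An invariant discards the states
for which the program was not written, and an equivalence identifies
states that differ in irrelevant ways.

The main result of Christiansen and Kirkeby~\cite[Lemma~5]{CK18} handles both.
It says that a terminating CHR program is confluent, under an invariant and modulo an
equivalence, if and only if its critical meta level corners are split-joinable.
This leaves two difficulties. Non-terminating programs are excluded, and a splitting may
be infinite, so that the criterion gives neither a finite proof nor a decision procedure.

We remove the first difficulty for ground states and congruences, and
the second for a class of programs over ordered data. The idea is to use induction on the
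\emph{difference} between two states. Parts of this difference are removed by joins that
are already known, and this process terminates even when the program does not.
The following program needs an invariant and an equivalence, and it has states without
a normal form.

\begin{example}\label{ex:contest}
A holder exchanges its value with free values and eliminates larger ones,
recording each win.
\begin{verbatim}
held(X), free(Y)  <=> held(Y), free(X).
held(X) \ free(Y) <=> X<Y | win(X).
\end{verbatim}
No computation terminates for the query
\begin{verbatim}
?- held(1), free(1), free(2), free(3).
\end{verbatim}
Besides \texttt{held(1)} and \texttt{free(1)}, the store may come to consist of
\texttt{win(1),win(1)} or of \texttt{win(1),win(2)}, after which it never changes.
So the program is not confluent. The two outcomes agree if the argument of
\texttt{win} is disregarded. One must also exclude a second holder, since
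\texttt{held(1),held(2),free(3)} can lose either the value 2 or the value 3.
\end{example}

\subsection{Related work}
For terminating CHR programs, confluence reduces to joinability of finitely many
critical pairs~\cite{AFM99}. Duck et al.~\cite{DSS07} added invariants.
Equivalences were treated by Christiansen and Kirkeby~\cite{CK17,CK18,CK19} and by Gall and
Fr\"uhwirth~\cite{GF18}. The latter work with congruences and with invariants closed
under them, as we do. All these criteria assume termination, and those that admit
invariants or equivalences may produce infinitely many cases. Indeed, necessity of split-joinability is
obtained in~\cite[Prop.~6]{CK19} by splitting a corner into all its instances.

Without termination, strong confluence~\cite{RT07} and Haemmerl\'e's
rule-decreasingness~\cite{Hae12} are sufficient conditions for plain confluence.
The decreasing diagrams behind the latter are complete for abstract transition
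systems~\cite{EIR27}, but this does not provide a finite test for a given program.

Programs over a fixed finite set of ground constraints are Petri nets, and for these
decidability is not new. Confluence modulo a semilinear equivalence, under a semilinear
invariant, is a home-space problem for two copies of the net, and Jan\v{c}ar and
Leroux~\cite{JL24} proved the semilinear home-space problem decidable.
Their idea of repeatedly shrinking the remainder of a marking with respect to a linear
set is the closest antecedent of our induction.

Our decidable class has infinitely many ground constraints and is related
to Petri nets with ordered data. For these nets, coverability is decidable and reachability is
not~\cite{LNORW08}. Ghosh and Lasota~\cite{GL24} decide reachability in
reversible such nets, which gives the decidability claim of our
Lemma~\ref{lm:equiv} for unary constraints. We know of no earlier decision procedure for
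confluence of non-terminating systems of this kind.

We use two further known techniques. Lemma~\ref{lm:extract} adapts the backward
coverability algorithm for well-structured systems~\cite{ACJT96,FS01}.
Lemma~\ref{lm:completion} is a completion procedure in the tradition of Knuth and
Bendix~\cite{KB70} and of Pottier's algorithm for integer lattices~\cite{Pot96}.
It adds known joins to a table and leaves the program unchanged.

\subsection{Contributions}
Theorem~\ref{th:criterion} characterizes the Church--Rosser property modulo a congruence
by critical corners, with no termination assumption. It allows arbitrary terms and guards, and any invariant closed under the
congruence. Unlike~\cite{CK18}, it is restricted to ground states, to range-restricted rules without
built-ins in their bodies, and to congruences.

Theorem~\ref{th:main}, the main result, makes the criterion finite and decidable for
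function-free programs over the ordered rationals. It assumes a local invariant that bounds
the number of constraints with two or more arguments, and finitely many equations.
It also assumes that the equations act blockwise or that every state has a normal form.
The class contains Example~\ref{ex:contest}, as well as terminating programs
for which no finite splitting in the sense of~\cite{CK18} proves confluence
(Example~\ref{ex:nosplit}).

\subsection{Overview}
Sections~\ref{sec:basics} and~\ref{sec:chr} fix the notions of confluence and the
semantics. Section~\ref{sec:tiles} proves the general criterion, and
Section~\ref{sec:finite} turns it into a decision procedure.
Section~\ref{sec:limits} shows that three natural extensions are undecidable, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Basic concepts, confluence and the Church--Rosser property}\label{sec:basics}
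Let $\mapsto$ be a transition relation and $\approx$ an equivalence on a set of states.
An \emph{invariant} is a set $I$ of states closed under $\mapsto$.
\emph{Throughout, $I$ is assumed to be closed under $\approx$ as well}, and the following notions are
understood under $I$.

A state is \emph{final} if it has no transition. The system is \emph{normalizing} if every
$I$ state has a path to a final state; terminating systems are normalizing.
States $x,y$ are \emph{joinable}, written $x\downarrow y$, if
$x\steps c\approx c'\backsteps y$ for some $c,c'$. They are \emph{convertible} if they are
related by the least equivalence on $I$ that contains the restrictions of $\mapsto$ and $\approx$ to $I$.

The system is \emph{confluent modulo $\approx$}~\cite{Huet80} if
$x\backsteps x_0\approx y_0\steps y$, with $x_0,y_0\in I$, implies
$x\downarrow y$.\footnote{The definition displayed in~\cite{CK18} has $x_0=y_0$. The use of
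$\beta$ corners and of Huet's lemma in that paper corresponds to the present definition,
which is also the one in~\cite{CK19,GF18}.}
It is \emph{Church--Rosser modulo $\approx$} if all convertible states are joinable.

\begin{lemma}\label{lm:cr}
A system that is Church--Rosser modulo $\approx$ is confluent modulo $\approx$.
The converse holds if $\approx$ is the identity or the system is normalizing.
\end{lemma}
\begin{proof}
The first claim is immediate, and the converse for the identity is the usual induction on
conversions. In a normalizing system, choose a final reduct $\hat x$ of each $x\in I$.
If $x\mapsto y$ or $x\approx y$, confluence modulo $\approx$ gives $\hat x\downarrow\hat y$,
that is, $\hat x\approx\hat y$. Hence $\hat x\approx\hat y$ for all convertible $x,y$.\qed
\end{proof}
Thus, for terminating programs, we study the same property as~\cite{CK18}.

\section{Constraint Handling Rules on ground states}\label{sec:chr}
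\subsection{Syntax and semantics}
A \emph{state} is a finite multiset of ground user constraints. We write $0$ for the empty
state, $|x|$ for size, $+$ for multiset union, $\le$ for inclusion and $-$ for multiset
difference (truncated at zero). The pointwise maximum and minimum are $\vee$ and $\wedge$.
These notations extend componentwise to tuples of states, whose size is the
sum of the sizes of the components.

A program $\Pi$ consists of rules
$$H_1\keep H_2\rw G\mid C,$$
where $H_1,H_2,C$ are multisets of user constraints and the guard $G$ is a conjunction of
built-ins. An empty body is written \texttt{true}. Rules are \emph{range-restricted}:
all their variables occur in $H_1+H_2$.
An \emph{instance} of the rule is a pair $(l,r)=((H_1+H_2)\sigma,(H_1+C)\sigma)$, where $\sigma$ is a
grounding substitution that makes $G$ true. The transitions are
$$l+z\mapsto r+z\qquad\text{for all instances $(l,r)$ and states $z$.}$$
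This is the logic-based semantics of~\cite{CK18} on ground states, where the built-in store
remains equivalent to $\mathit{true}$. As in that paper, there is no propagation history.
Note that every state below a final state is final.

\subsection{Equivalences}
An \emph{equation} has the form $H\doteq H'\mid G$, with no restriction on its variables.
Its instances are the pairs $(H\sigma,H'\sigma)$ and $(H'\sigma,H\sigma)$, for grounding substitutions $\sigma$ that make $G$
true. An \emph{equation step} replaces $l+z$ by $r+z$ for such an instance $(l,r)$.
From now on, $\approx$ is the equivalence generated by the steps of a set of equations.
It is a \emph{congruence}: $x\approx y$ and $x'\approx y'$ imply $x+x'\approx y+y'$.
Every congruence arises in this way from a possibly infinite set of equations.

A \emph{move}, written $\rightsquigarrow$, is a transition or an equation step.
Moves preserve $I$, and two states are convertible exactly when they are connected by
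moves and reversed moves within $I$.

\begin{example}\label{ex:nosplit}
Take the rule $\con a\rw\con{true}$ and the equation $\con a,\con a\doteq\con a$, and let all
multisets of $\con a$'s be $I$ states. The program terminates and is confluent modulo
$\approx$. For each $n\ge1$ there is a corner $n\cdot\con a\approx\con a\mapsto0$, and joining
$n\cdot\con a$ with $0$ takes $n$ transitions. A joinable meta level corner of~\cite{CK18}
provides joins of bounded length for all the corners that it covers. So the criterion
of~\cite{CK18} needs an infinite splitting here, whatever meta level constraints are available.
\end{example}

\section{Critical corners without termination}\label{sec:tiles}
In this section, the program, the equations and the invariant are arbitrary, subject to the
conventions above.

\subsection{Tiles}
We represent two states by a shared part and two remainders.

\begin{definition}
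A \emph{triple} $t=(u,p,q)$ of states has the \emph{left side} $u+p$, the \emph{right side}
$u+q$ and the \emph{gap} $|p|+|q|$. It is \emph{legal} if both sides are in $I$, and
\emph{convertible} if, in addition, they are convertible. For a state $c$, let $\bar c=(c,0,0)$.
\end{definition}

\begin{definition}
A \emph{tile} is a pair $(b,c)$, where $b$ is a triple of positive gap whose sides $x,y$
satisfy $x\steps c\approx c'\backsteps y$ for some $c'$. A \emph{tile set} is a set of tiles that
includes the \emph{unit tile} $((0,a,a),a)$ for every state $a$ of size one.
It defines the \emph{tile steps}
$$b+z\Rightarrow\bar c+z\qquad\text{for its tiles $(b,c)$ and all triples $z$.}$$
A triple $t$ is \emph{solvable}, with \emph{result} $d$, if $t\tsteps\bar d$.
\end{definition}

A tile step decreases the gap and never adds to the last two components.
If $t\Rightarrow s$, each side of $t$ leads by moves to the corresponding side of $s$.
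Consequently, tile steps preserve legality and convertibility. Moreover, a legal solvable triple is
convertible, since both sides lead by moves to any of its results.

\begin{example}
Consider Example~\ref{ex:contest} with the equation $\con{win}(X)\doteq\con{win}(Y)$. For $x<y$ and any $z$,
there is a tile with
$$b=(\{\con{held}(x)\},\{\con{free}(y)\},\{\con{win}(z)\}),\qquad
c=\{\con{held}(x),\con{win}(x)\}.$$
Used $n$ times, it solves $(\{\con{held}(x)\},\,n\cdot\con{free}(y),\,n\cdot\con{win}(z))$.
One tile thus accounts for joins of unbounded length.
\end{example}

\subsection{Critical corners}
Fix a tile set. A \emph{modification} is a pair $(l,r)$ of triples of one of two kinds:
\begin{itemize}
\item $(b,\bar c)$ for a tile $(b,c)$ of the set;
\item an instance of a rule or an equation, or the reverse of one, placed in one of the three
components, with $0$ in the other two.
\end{itemize}
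It changes a triple $t\ge l$ into $t-l+r$. If both triples are legal, their corresponding
sides are convertible.

An $\alpha$ corner records a conflict between a modification and the first step of a solution.

\begin{definition}
An \emph{$\alpha$ corner} consists of a modification $(l,r)$, a pair $(b,c)$ and a triple
$t\ge l\vee b$ such that
\begin{itemize}
\item $(b,c)$ is a tile of the set, or else $b$ and $c$ are empty and $t$ has gap $0$;
\item $t$ and $t'=t-l+r$ are legal, and $s=t-b+\bar c$ is solvable.
\end{itemize}
Its size is $|t|$. It is \emph{critical} if no triple strictly below $t$ forms an $\alpha$ corner
with the same $(l,r)$ and $(b,c)$. It is \emph{joinable} if $t'$ is solvable and
$d\downarrow d'$ for some results $d$ of $s$ and $d'$ of $t'$.
\end{definition}

A $\beta$ corner allows the shared parts to be merely equivalent.

\begin{definition}
A \emph{$\beta$ corner} is a tuple $w=(e,e',p,q)$ of states such that $e\approx e'$ and
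$(e,p,q)$ is legal, solvable and of positive gap. Its \emph{wings} are $e+p$ and $e'+q$, and it is
\emph{joinable} if they are. It is \emph{minimal} if there is no other $\beta$ corner
$(e_0,e_0',p_0,q_0)\le w$. It is \emph{critical} if there is no other such corner with
$e-e_0\approx e'-e_0'$.
\end{definition}

Every minimal $\beta$ corner is critical. The remarks above also give the following.

\begin{proposition}\label{prop:conv}
In an $\alpha$ corner, $t'$ is convertible, and every result of $t'$ is convertible with every
result of $s$. The wings of a $\beta$ corner are convertible.
\end{proposition}
\begin{proof}
The triple $t$ is legal and solvable, so its sides are convertible with each other and with the
results of $s$. They are also convertible with the sides of $t'$, hence with its results.
In a $\beta$ corner, $e+p$ is convertible with $e+q$, and $e+q\approx e'+q$.\qed
\end{proof}

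The next lemma takes the place of Newman's lemma.

\begin{lemma}\label{lm:closure}
If all critical $\alpha$ corners are joinable, every convertible triple is solvable.
\end{lemma}
\begin{proof}
We first prove the following claim by induction on the gap $g$ of $t$.
\begin{quote}
If $t$ is legal and solvable, and a modification $(l,r)$ changes it into a legal triple $t'$,
then $t'$ is solvable.
\end{quote}
Let $(b,c)$ be the first tile in a solution of $t$, or let $b,c$ be empty if $g=0$.
This gives an $\alpha$ corner with $s=t-b+\bar c$. Choose a minimal $t_1\le t$ that forms an
$\alpha$ corner with the same $(l,r)$ and $(b,c)$, and let $t_1',s_1$ be its other two triples. With $z=t-t_1$ we have
$$t'=t_1'+z,\qquad s=s_1+z.$$
The smaller corner is critical. Hence $s_1\tsteps\bar d$ and $t_1'\tsteps\bar d'$ with $d\downarrow d'$,
so that $d\moves f$ and $d'\moves f$ for some state $f$.
Since $t'\tsteps\bar d'+z$, it suffices to show that $\bar d'+z$ is solvable.

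If $g=0$, this triple has gap $0$ and we are done. Otherwise consider the following chain of modifications:
\begin{itemize}
\item from $s$ to $\bar d+z$ by tile steps;
\item from $\bar d+z$ to $\bar f+z$ by moves in the first component;
\item from $\bar f+z$ to $\bar d'+z$ by reversed moves in the first component.
\end{itemize}
Each triple in the chain is obtained from one of the legal triples $s$ and $t'$ by tile steps
and forward moves, so it is legal. Its gap is at most that of $s$, which is less than $g$.
As $s$ is solvable, the induction hypothesis carries solvability along the chain.
This proves the claim.

Now let $(u,p,q)$ be convertible, with sides $x$ and $y$. Unit tiles solve the legal triple $(0,x,x)$.
A conversion from $x$ to $y$ within $I$, performed in the third component, changes it into
$(0,x,y)$. Unit tile steps then change this into $(u,p,q)$. All these triples are legal, so the
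claim applies at each step.\qed
\end{proof}

\begin{theorem}\label{th:criterion}
Let $\Pi$ be a program as in Section~\ref{sec:chr}, terminating or not. Let $\approx$ be a congruence
and $I$ an invariant closed under $\approx$. Then $\Pi$ is Church--Rosser modulo $\approx$ under $I$
if and only if there is a tile set whose critical $\alpha$ and $\beta$ corners are joinable.
If $\Pi$ is normalizing under $I$, the same holds with the minimal $\beta$ corners in place of the
critical ones.
\end{theorem}
\begin{proof}
Suppose that $\Pi$ is Church--Rosser modulo $\approx$. Take the unit tiles and one tile $(b,c)$ for each convertible
triple $b$ of positive gap. Every convertible triple is then solvable, and
Proposition~\ref{prop:conv} shows that all corners are joinable.

For the converse, let $x,y$ be convertible. A \emph{decomposition} of them is a tuple
$w=(e,e',p,q)$ with
$$x=e+p,\qquad y=e'+q,\qquad e\approx e'.$$
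One example is $(0,0,x,y)$. Since $e+q\approx y$, the triple $(e,p,q)$ is convertible, and
it is solvable by Lemma~\ref{lm:closure}. So $w$ is a $\beta$ corner unless $|p|+|q|=0$, in
which case $x\approx y$.

Assume that the critical $\beta$ corners are joinable. We prove $x\downarrow y$, for all convertible $x,y$ with a decomposition $w$, by induction on
$|p|+|q|$. If this number is positive, take a $\beta$ corner $w_0=(e_0,e_0',p_0,q_0)\le w$ of least size with
$e-e_0\approx e'-e_0'$. It is critical, because $\approx$ is a congruence. Hence
$e_0+p_0\steps c\approx c'\backsteps e_0'+q_0$ for some $c,c'$, and
\begin{align*}
x&\steps\bigl(c+(e-e_0)\bigr)+(p-p_0),\\
y&\steps\bigl(c'+(e'-e_0')\bigr)+(q-q_0).
\end{align*}
The states on the right are convertible, and they are displayed with a decomposition of
smaller gap. They are therefore joinable, and so are $x$ and $y$.

Assume instead that $\Pi$ is normalizing and that the minimal $\beta$ corners are joinable.
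It suffices to show $x\approx y$ when $x$ and $y$ are final. Choose a decomposition $w$ with
least $|p|+|q|$, and suppose that this number is positive. Take a minimal $\beta$ corner
$(e_0,e_0',p_0,q_0)\le w$. Its wings lie below $x$ and $y$, so they are final. Being joinable, they are equivalent:
$$e_0+p_0\approx e_0'+q_0\approx e_0+q_0.$$
Adding $e-e_0$ gives $e+p_0\approx e+q_0\approx e'+q_0$. Thus
$(e+p_0,\,e'+q_0,\,p-p_0,\,q-q_0)$ is a decomposition of smaller gap, a contradiction.\qed
\end{proof}

\section{Finitely many corners, and a decision procedure}\label{sec:finite}
Theorem~\ref{th:criterion} allows infinitely many tiles and corners. We now identify a class in which
finitely many of each suffice, up to renaming of values, and can be computed.

\subsection{Order programs and local invariants}
\begin{definition}
An \emph{order program} has finitely many predicates, rules and equations.
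All arguments are variables or rational constants, variables range over $\mathbb Q$, and guards are
conjunctions of comparisons $<,\le,=,\ne$.
Its equations are \emph{blockwise} if every pair $(x,y)$ with $x\approx y$ is a sum of
\emph{blocks}, a block being an instance of an equation or a pair $(a,a)$ with $|a|=1$.
\end{definition}

The empty set of equations is blockwise and gives the identity. Each of the following equations is also blockwise on its own:
$$\con p(X)\doteq\con p(Y),\qquad \con p(X)\doteq\con{true},\qquad
\con e(X,Y)\doteq\con e(Y,X),\qquad \con c,\con c\doteq\con d.$$
The equation of Example~\ref{ex:nosplit} is not.

Fix a finite set $K\subseteq\mathbb Q$ that contains all constants of the rules and equations.
An \emph{automorphism} is an increasing bijection of $\mathbb Q$ that fixes $K$ pointwise.
Automorphisms preserve transitions and equation steps.
The \emph{order type} of a tuple of states is its orbit under automorphisms. It is determined by
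the way in which its values compare with each other and with $K$. In the language of~\cite{CK18},
it is covered by a single meta level term with order constraints.
Tuples of given length and size have finitely many order types, and these can be listed.

\begin{definition}
The invariant $I$ is \emph{local}, with bound $\kappa$, if it is decidable and closed under
automorphisms, and every $x\in I$ has a \emph{core}: a state $k\le x$ with $|k|\le\kappa$ such that
all states between $k$ and $x$ are in $I$.
It is \emph{narrow} if the number of constraints with two or more arguments in an $I$ state is bounded.
\end{definition}

A \emph{pattern} is a condition ``the state includes an instance of $H$ that satisfies $G$'', for
a multiset $H$ and a guard $G$ with constants in $K$. An invariant given by a Boolean combination of
patterns is local: a core of $x$ is the maximum of one instance of each pattern that holds in $x$.
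This covers conditions such as ``exactly one \texttt{held}'', ``all arguments of \texttt{p} exceed 1'' and
``no two \texttt{p} constraints have the same argument''.
Narrowness places no bound on the size of states or on the number of distinct values.

For the rest of this section, $\Pi$ is an order program and $I$ is local and narrow.
Every legal triple $t$ then has an \emph{anchor}: a triple $k\le t$ with $|k|\le2\kappa$ such that all
triples between $k$ and $t$ are legal. To obtain it, locate a core of each side in the
components of $t$ and take the maximum of the two resulting triples.

The following is a standard consequence of Higman's lemma~\cite{Hig52}, by which words over $\mathbb N^d$
are well-quasi-ordered under the subword order with componentwise domination of letters.

\begin{lemma}\label{lm:wqo}
Let $t_1,t_2,\ldots$ be an infinite sequence of tuples of the same length, each component of which lies below some
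$I$ state. Then $\pi t_i\le t_j$ for some $i<j$ and some automorphism $\pi$.
\end{lemma}
\begin{proof}
By narrowness, the parts of the tuples formed by constraints with two or more arguments have
finitely many order types. Passing to a subsequence and applying automorphisms, we may assume that these
parts coincide. Let $V$ consist of $K$ and the values in this common part.

Encode the rest of a tuple by one vector and $|V|+1$ words. The vector holds, for each component, the multiplicities of
the nullary constraints and of the unary constraints with argument in $V$. There is one word for each of
the open intervals into which $V$ divides $\mathbb Q$. It has a letter for each value that occurs in this
interval, in increasing order, giving the multiplicities of that value by component and predicate.

Finite products of well-quasi-orders are well-quasi-orders. So for some $i<j$, the code of $t_i$ embeds in that of
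$t_j$. The embedding is a finite increasing map on values that fixes $V$, and it
extends piecewise linearly to an automorphism.\qed
\end{proof}

\subsection{Bounding the critical corners}
A tile set is \emph{finitary} if it is a union of finitely many order types. The unit tiles form such a set.
Given a finitary tile set, let $\lambda\ge2$ bound the size of each member of every tile and of every instance of a rule or
equation.

By range restriction, the state $c$ of a tile $(b,c)$ contains only values from $b$ and $K$.
A triple therefore has finitely many tile steps, so solvability is decidable and results are
computable. It follows that the $\alpha$ corners up to any given size can be listed up to order type.

The key fact is that a small part of a solvable triple is contained in a small solvable part.

\begin{lemma}\label{lm:extract}
From a finitary tile set and a number $n$, one can compute a number $N$ with the following property.
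If $t$ is legal and solvable, $t_0\le t$ and $|t_0|\le n$, then there is a solvable $t_1$ with
$t_0\le t_1\le t$ and $|t_1|\le N$.
\end{lemma}
\begin{proof}
Suppose that a sequence of tile steps from $t$ uses the tiles $(b_1,c_1),\ldots,(b_j,c_j)$, and put
$$t^-=t\wedge(b_1+\cdots+b_j).$$
The same sequence is possible from $t^-$, because each multiplicity in $t^-$ is either as in $t$ or
large enough for all the tiles together. From $t^-$, the sequence consumes the last two components entirely.
So $t^-$ is solvable, and $|t^-|\le j\lambda$.

A \emph{task} is a pair $(t,\gamma)$, where $t=(u,p,q)$ is legal, $\gamma\le(p,q)$ and $|\gamma|\le n$.
A sequence as above \emph{completes} the task if the last two components of $b_1+\cdots+b_j$ include $\gamma$.
Let $U_i$ be the set of tasks that can be completed in at most $i$ steps. The sets $U_i$ increase with $i$.
Each is closed under automorphisms and under replacing $t$ by a larger legal triple. We note three facts.

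\emph{It is decidable whether $U_{i+1}=U_i$.}
Let $(t,\gamma)\in U_{i+1}\setminus U_i$. Form $t^-$ from a completing sequence of $i+1$ steps, and let
$k$ be an anchor of $t$. Then $(t^-\vee k,\gamma)$ is a task in $U_{i+1}$. It is not in $U_i$, since $t^-\vee k\le t$.
Hence it suffices to inspect the tasks with $|t|\le(i+1)\lambda+2\kappa$, which have finitely many order types.

\emph{The equality holds for some $i$.}
Otherwise choose $(t_i,\gamma_i)\in U_{i+1}\setminus U_i$ for every $i$, and pass to a subsequence on which
$|\gamma_i|$ is constant. Lemma~\ref{lm:wqo} gives $i<j$ and $\pi$ with $\pi t_i\le t_j$ and
$\pi\gamma_i=\gamma_j$. Then $(t_j,\gamma_j)\in U_{i+1}\subseteq U_j$, a contradiction.

\emph{If $U_{i+1}=U_i$, then $U_{i+2}=U_{i+1}$.}
Given a task and a completing sequence of $i+2$ steps, perform the first step and subtract from $\gamma$
what this step consumes. Tile steps preserve legality, so the outcome is a task in $U_{i+1}=U_i$.
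The original task is thus in $U_{i+1}$.

We can therefore compute an $i$ such that $U_i$ contains every task that can be completed at all. Put $N=i\lambda+n$.
Let $t$ and $t_0=(u_0,p_0,q_0)$ be as in the statement. A solution of $t$ completes the task $(t,(p_0,q_0))$, so some
sequence of at most $i$ steps does too. Form $t^-$ from that sequence and let $t_1=t^-\vee t_0$.
This triple exceeds $t^-$ only in the first component, so it is solvable. Its size is at most $N$.\qed
\end{proof}

\begin{lemma}\label{lm:alpha}
From a finitary tile set, one can compute a bound on the size of its critical $\alpha$ corners.
\end{lemma}
\begin{proof}
Take $N$ from Lemma~\ref{lm:extract} for $n=2\lambda+4\kappa$. Consider a critical $\alpha$ corner, with the
notation of its definition. Let $k$ and $k'$ be anchors of $t$ and $t'$, and put
$$t_0=b\vee k\vee\bigl(l+(k'-r)\bigr).$$
Since $k'\le(t-l)+r$, we have $t_0\le t$. If $t_0\le t_1\le t$, then $k\le t_1\le t$ and
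$k'\le t_1-l+r\le t'$, so both $t_1$ and $t_1-l+r$ are legal.

The triple $s_0=t_0-b+\bar c$ has size at most $n$ and lies below the legal solvable triple $s$.
Lemma~\ref{lm:extract} gives a solvable $s_1$ with $s_0\le s_1\le s$ and $|s_1|\le N$.
Let $t_1=t_0+(s_1-s_0)$. Then $t_0\le t_1\le t$ and $t_1-b+\bar c=s_1$. So $t_1$ forms an $\alpha$ corner
with the same $(l,r)$ and $(b,c)$. By criticality $t=t_1$, and hence $|t|\le N+\lambda$.\qed
\end{proof}

\subsection{Completion}
A \emph{join procedure} is an algorithm that halts on every pair of convertible states $x,y$.
It either returns a state $c$ with $x\steps c\approx c'\backsteps y$ for some $c'$, or it reports, correctly,
that $\Pi$ is not Church--Rosser modulo $\approx$.

\begin{lemma}\label{lm:completion}
Given a join procedure, one can either establish that $\Pi$ is not Church--Rosser modulo $\approx$, or compute a
finitary tile set whose critical $\alpha$ corners are joinable.
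\end{lemma}
\begin{proof}
Start with the unit tiles and proceed as follows, stopping if the join procedure ever gives a negative report.
\begin{enumerate}
\item Compute the bound of Lemma~\ref{lm:alpha} for the current tile set. List, up to order type, all $\alpha$ corners within this bound.
\item Suppose that $t'$ is not solvable for some listed corner. Apply tile steps to $t'$ as long as possible, obtaining
a triple $b^*$ of positive gap. Call the join procedure on the sides of $b^*$, obtaining $c^*$.
Add the order type of $(b^*,c^*)$ to the tile set and return to step~1.
\item Otherwise, for each listed corner, call the join procedure on a result of $s$ and a result of $t'$.
Then return the tile set.
\end{enumerate}
All calls are made on convertible states, by Proposition~\ref{prop:conv} and because tile steps preserve convertibility.
Automorphisms preserve joinability of corners, so a returned tile set has the required property.

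No tile step applies to $b^*$ when it is chosen. Hence $b^*$ does not lie above an automorphic image of any
triple chosen earlier in step~2. All these triples are legal, so by Lemma~\ref{lm:wqo} only finitely many order types are added.\qed
\end{proof}

We first apply completion to the equations alone. Let $J$ be the set of states that lie below some $I$ state.

\begin{lemma}\label{lm:equiv}
The set $J$ is decidable and closed under $\approx$, and $\approx$ is decidable on $J$.
From $n$ one can compute a number $h$ with the following property. If $e\in J$, $e\approx e'$, $u\le e$ and $|u|\le n$, then
there are $e_0\approx e_0'$ with
$$u\le e_0\le e,\qquad e_0'\le e',\qquad |e_0|+|e_0'|\le h.$$
For blockwise equations, one may also require $e-e_0\approx e'-e_0'$.
\end{lemma}
\begin{proof}
If $x\le y\in I$ and $k$ is a core of $y$, then $x\vee k\in I$. So $x\in J$ if and only if $x+z\in I$ for some $z$ with
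$|z|\le\kappa$, and this can be checked on finitely many order types.
The set $J$ is narrow and closed under automorphisms. It is closed under $\approx$ because $I$ is and
$\approx$ is a congruence. Being downward closed, it is local with bound $0$.

Consider the program with no rules, the same equations and the invariant $J$. Here convertible means equivalent,
so returning $c=x$ is a join procedure. By Lemmas~\ref{lm:completion} and~\ref{lm:closure}, we can compute a finitary
tile set such that, for $x,y\in J$, the triple $(0,x,y)$ is solvable if and only if $x\approx y$. This decides $\approx$.
Lemma~\ref{lm:extract} for this tile set, applied to $(0,u,0)\le(0,e,e')$, gives $h$ and a solvable triple
$(0,e_0,e_0')$ as required.

For blockwise equations, write $(e,e')$ as a sum of blocks instead. Let $(e_0,e_0')$ be the sum of at most $n$ of these blocks whose first
members together include $u$. The remaining blocks show that $e-e_0\approx e'-e_0'$, and $h=2\lambda n$ suffices.\qed
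\end{proof}

\begin{lemma}\label{lm:join}
If the equations are blockwise or $\Pi$ is normalizing, there is a join procedure.
\end{lemma}
\begin{proof}
Let $x,y$ be convertible. By range restriction, all their reducts have values in the finite set $V$ that consists of $K$
and the values in $x$ and $y$.

If $\Pi$ is normalizing, find final reducts $c$ of $x$ and $c'$ of $y$ by breadth-first search, and decide $c\approx c'$ by
Lemma~\ref{lm:equiv}. If this holds, return $c$. If not, $c$ and $c'$ are convertible but not joinable.

If the equations are blockwise, form a finite Petri net with a left and a right place for each constraint over $V$.
Each rule instance over $V$ gives one transition on the left places and one on the right places.
Each block $(l,r)$ over $V$ gives a transition that removes $l$ on the left and $r$ on the right and produces nothing.
Block transitions can be postponed to the end of a firing sequence. So the empty marking is reachable from
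$(x,y)$ if and only if $x\downarrow y$. Reachability between two given markings of a finite Petri net is
decidable~\cite{Mayr84}. If the answer is yes, a firing sequence, and with it $c$, is found by search.
If it is no, $\Pi$ is not Church--Rosser modulo $\approx$.\qed
\end{proof}

In the following theorem, an instance is given by the rules, the equations, $K$, $\kappa$, a membership test for $I$,
and an indication of which case applies. The hypotheses are assumed and are not checked by the algorithm.

\begin{theorem}\label{th:main}
Let $\Pi$ be an order program whose equations generate $\approx$, and let $I$ be a local and narrow invariant closed under $\approx$.
Assume that
\begin{enumerate}
\item[(a)] the equations are blockwise, or
\item[(b)] $\Pi$ is normalizing under $I$.
\end{enumerate}
Then it is decidable whether $\Pi$ is Church--Rosser modulo $\approx$ under $I$.
This property holds if and only if there is a finitary tile set for which the critical $\alpha$ corners are joinable, and so are
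the critical $\beta$ corners in case~(a), or the minimal $\beta$ corners in case~(b).
For every finitary tile set, these corners have finitely many order types.
\end{theorem}
\begin{proof}
Fix a finitary tile set. Lemma~\ref{lm:alpha} bounds its critical $\alpha$ corners. To bound the $\beta$ corners, take
$N$ from Lemma~\ref{lm:extract} for $n=2\kappa+1$, and then $h$ from Lemma~\ref{lm:equiv} for $n=N$.

Let $w=(e,e',p,q)$ be a $\beta$ corner and $t=(e,p,q)$. Choose $t_0\le t$ of size at most $2\kappa+1$ that includes an anchor of $t$ and has
positive gap. There is a solvable $t_1=(u,p_0,q_0)$ with $t_0\le t_1\le t$ and $|t_1|\le N$.
Apply Lemma~\ref{lm:equiv} to $u\le e$ to obtain $e_0\approx e_0'$. The triple $(e_0,p_0,q_0)$ lies between $t_1$ and $t$, so it is
legal and has positive gap. It exceeds $t_1$ only in the first component, so it is solvable.
Thus $w_0=(e_0,e_0',p_0,q_0)\le w$ is a $\beta$ corner of size at most $N+h$.
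If $w$ is minimal, then $w=w_0$. In case~(a) we also have $e-e_0\approx e'-e_0'$, so $w=w_0$ already if $w$ is critical.
This proves the last assertion.

The algorithm runs the completion of Lemma~\ref{lm:completion} with the join procedure of Lemma~\ref{lm:join}.
If a tile set is returned, it lists the $\beta$ corners of size at most $N+h$ up to order type, which is possible by
Lemma~\ref{lm:equiv}. It then calls the join procedure on their wings, which are convertible by Proposition~\ref{prop:conv}.

The algorithm halts. A negative report at any point shows that $\Pi$ is not Church--Rosser modulo $\approx$.
If there is none, the algorithm has found a finitary tile set as in the statement. By Theorem~\ref{th:criterion}, the existence of such a set
implies the Church--Rosser property. This proves both the decidability and the characterization.\qed
\end{proof}

Lemma~\ref{lm:cr} translates the theorem into statements about confluence.

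\begin{corollary}
For order programs under local and narrow invariants, the following are decidable:
\begin{enumerate}
\item confluence, with no assumption of termination;
\item confluence modulo $\approx$ of normalizing (in particular, terminating) programs, for any finite set of equations under which the
invariant is closed.
\end{enumerate}
In particular, confluence on all states is decidable for order programs whose predicates have at most one argument.
\end{corollary}

\begin{example}[Continuing Examples~\ref{ex:contest} and~\ref{ex:nosplit}]
Example~\ref{ex:contest}, with the invariant ``exactly one \texttt{held}'' and the equation
$\con{win}(X)\doteq\con{win}(Y)$, falls under case~(a). The answer is positive, as can be seen directly.
Moves preserve the size of a state, the least value among its \texttt{held} and \texttt{free} constraints, and the number of these constraints that carry
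that value. Every $I$ state reaches one in which all \texttt{held} and \texttt{free} constraints carry the least value. Two such states are
equivalent when they agree on the three preserved quantities.

Example~\ref{ex:nosplit} falls under case~(b). It therefore has a finite proof by tiles, although it has none by finite splitting.
\end{example}

\section{Why restrictions are needed}\label{sec:limits}
We show that Theorem~\ref{th:main} fails without narrowness, and that it does not extend to invariants defined by reachability.
Nor can the Church--Rosser property be replaced by confluence modulo $\approx$ in case~(a).
The first reduction uses Post's device of adding reversed rules to a deterministic system~\cite{Post47}.
The other two use the known simulation of zero tests by abandoning a data value, cf.~\cite{LNORW08,RF11}.

\begin{proposition}
The following problems are undecidable for order programs.
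\begin{enumerate}
\item Confluence under a local invariant that need not be narrow.
\item Confluence of a terminating program under a narrow invariant given as the states reachable from a set of
initial states, that set being a Boolean combination of patterns.
\item Confluence modulo $\approx$, for blockwise equations and a local and narrow invariant closed under $\approx$, when the program
need not be normalizing.
\end{enumerate}
\end{proposition}
\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started with zero counters~\cite{Min67}.
An instruction $i$ either increments a counter and goes to $j$, or tests a counter, going to $j$ if it is zero and otherwise
decrementing it and going to $k$. The machine starts at $0$ and halts at $\mathit{stop}\ne0$. We may assume that it empties its counters before
halting. Rules are shown for the first counter; those for the second are symmetric.

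\smallskip\noindent\emph{Problem 1.}
Let $I$ require exactly one constraint other than \texttt{next}. Let it forbid $\con{next}(X,Y)$ with $Y\le X$, as well as two \texttt{next}
constraints with the same first or the same second argument. The \texttt{next} constraints then form disjoint chains.
Counters are represented by positions on a chain, counted from $Z$. The increment, zero and decrement steps become
\begin{align*}
\con{next}(X,X')\keep\con{at}_i(Z,X,Y)&\rw\con{at}_j(Z,X',Y),\\
\con{at}_i(Z,Z,Y)&\rw\con{at}_j(Z,Z,Y),\\
\con{next}(X',X)\keep\con{at}_i(Z,X,Y)&\rw Z<X\mid\con{at}_k(Z,X',Y).
\end{align*}
These \emph{forward} rules are deterministic on $I$. Add their reverses, which are again range-restricted, and the rules
$$\con{at}_0(Z,Z,Z)\rw\con{no},\qquad \con{at}_{\mathit{stop}}(Z,X,Y)\rw\con{yes}.$$
The forward and reversed rules divide the $I$ states with an \texttt{at} constraint into strongly connected classes.
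The \texttt{next} constraints never change, so each class leads to at most one final state with \texttt{no} and at most one with \texttt{yes}.
Hence confluence fails exactly when some class contains both a state with $\con{at}_0(z,z,z)$ and a state with
$\con{at}_{\mathit{stop}}$.

The forward rules are deterministic and do not apply to the latter state, so this happens exactly when they
lead from the former state to the latter. From $\con{at}_0(z,z,z)$ they simulate the machine as long as the chain is long enough.
So confluence fails if and only if the machine halts.

\smallskip\noindent\emph{Problem 2.}
Now the first counter is the number of constraints $\con m_1(X)$ that carry the current label $X$. The three steps become
\begin{align*}
\con{at}_i(X,Y),\con{tick}(Z)&\rw\con{at}_j(X,Y),\con m_1(X),\\
\con{at}_i(X,Y),\con{tick}(Z)&\rw X<Z\mid\con{at}_j(Z,Y),\\
\con{at}_i(X,Y),\con{tick}(Z),\con m_1(X)&\rw\con{at}_k(X,Y).
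\end{align*}
For every $i$, including $\mathit{stop}$, and for $\nu=1,2$, add
\begin{align*}
\con{at}_i(X,Y)&\rw\con{yes}, & \con{at}_{\mathit{stop}}(X,Y)&\rw\con{no},\\
\con{yes},\con{tick}(Z)&\rw\con{yes}, & \con{no},\con{tick}(Z)&\rw\con{no},\\
\con{yes},\con m_\nu(X)&\rw\con{yes}, & \con{no},\con m_\nu(X)&\rw\con{yes}.
\end{align*}
Every rule decreases, lexicographically, the number of \texttt{tick}s, the number of \texttt{at} constraints and the size. So the program terminates.
Let $\tau,\tau',\tau''$ range over multisets of \texttt{tick}s. We claim that
\begin{equation}\label{eq:halts}
\con{at}_0(0,0)+\tau\steps\{\con{no}\}\text{ for some }\tau
\quad\Longleftrightarrow\quad\text{the machine halts.}
\end{equation}
A halting run of length $n$ is simulated by using $\con{tick}(1),\ldots,\con{tick}(n)$ in this order.
Conversely, consider the first zero branch taken on a nonzero counter. It leaves behind some $\con m_\nu$ whose label never becomes current again,
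since labels only increase. Removing that constraint leaves \texttt{yes} in the state, after which \texttt{no} cannot appear.
So a path to $\{\con{no}\}$ takes no such branch, and it simulates a halting run. This proves~\eqref{eq:halts}.

Let $I$ consist of the states reachable from the states $\con{at}_0(0,0)+\tau$. Its only possible final states are $\{\con{yes}\}$ and
$\{\con{no}\}$, and every initial state reaches the former. By~\eqref{eq:halts}, confluence fails if and only if the machine halts.

\smallskip\noindent\emph{Problem 3.}
Extend the last program by the rules
\begin{align*}
\con{start}&\rw\con{at}_0(0,0), & \con{yes}&\rw\con{yes}', & \con{alt},\con{tick}(Z)&\rw\con{alt},\\
\con{start}&\rw\con{alt}, & \con{yes}'&\rw\con{yes}, & \con{alt},\con m_\nu(X)&\rw\con{yes},
\end{align*}
and by the blockwise equations $\con{no}\doteq\con{yes}$ and $\con{yes}'\doteq\con{alt}$. This does not affect~\eqref{eq:halts}.
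Let $I$ require exactly one constraint other than \texttt{tick}, $\con m_1$ and $\con m_2$, and let it forbid $\con m_1$ and $\con m_2$ together with
\texttt{start}. This invariant is local, narrow and closed under $\approx$.

States of the form $\con{no}+\tau$ or $\con{alt}+\tau$ reach only states of the same form, among them $\{\con{no}\}$ or $\{\con{alt}\}$,
respectively. Every other $I$ state reaches $\{\con{yes}\}$. We have
$$\{\con{no}\}\approx\{\con{yes}\}\mapsto\{\con{yes}'\}\approx\{\con{alt}\}.$$
Hence the only pairs of $I$ states that are not joinable are those of the form $\con{no}+\tau$, $\con{alt}+\tau'$.

So confluence modulo $\approx$ fails exactly when there are $x\approx y$ in $I$ with $x\steps\con{no}+\tau$ and $y\steps\con{alt}+\tau'$.
The second condition forces $y=\con{alt}+\tau''$ or $y=\con{start}+\tau''$. In the first case, $x$ contains \texttt{alt} or $\con{yes}'$ and
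cannot reach \texttt{no}. In the second case, $x=y$, and by~\eqref{eq:halts} a suitable $\tau''$ exists if and only if the machine halts.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For ground CHR as in Section~\ref{sec:chr} and invariants closed under the congruence, critical corners characterize the Church--Rosser property
modulo a congruence without any termination assumption. For order programs under local and narrow invariants, with blockwise equations
or with normalization, completion reduces the question to finitely many corners and decides it.

Several questions remain. We do not know whether the alternative between (a) and (b) in Theorem~\ref{th:main} can be dropped.
The first case to consider is a set semantics, $\con p(X),\con p(X)\doteq\con p(X)$, for programs that are not normalizing.
Invariants such as ``for every $\con p(X)$ there is a $\con q(X)$'' are allowed in Theorem~\ref{th:criterion}, but they are not local.
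Likewise, programs over lists are allowed in Theorem~\ref{th:criterion} but not in Theorem~\ref{th:main}.
States with logical variables are not treated. Finally, the algorithm rests on Higman's lemma and on Petri net reachability, and we claim
no bound on its complexity.

\begin{thebibliography}{99}
\bibitem{AFM99} Abdennadher, S., Fr\"uhwirth, T., Meuss, H.: Confluence and semantics of constraint simplification rules.
Constraints 4(2) (1999)

\bibitem{ACJT96} Abdulla, P.A., \v{C}er\=ans, K., Jonsson, B., Tsay, Y.-K.: General decidability theorems for infinite-state systems.
In: LICS (1996)

\bibitem{CK17} Christiansen, H., Kirkeby, M.H.: On proving confluence modulo equivalence for Constraint Handling Rules.
Formal Aspects of Computing 29(1) (2017). arXiv:1611.03628

\bibitem{CK18} Christiansen, H., Kirkeby, M.H.: Confluence of CHR revisited: invariants and modulo equivalence.
In: LOPSTR 2018. LNCS 11408, pp.~94--111 (2019). arXiv:1805.10438

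\bibitem{CK19} Christiansen, H., Kirkeby, M.H.: Towards a constraint solver for proving confluence with invariant and equivalence of
realistic CHR programs. In: WFLP 2018. LNCS 11285, pp.~112--130 (2019). arXiv:1808.08094

\bibitem{DSS07} Duck, G.J., Stuckey, P.J., Sulzmann, M.: Observable confluence for Constraint Handling Rules. In: ICLP (2007)

\bibitem{EIR27} Endrullis, J., Ivanov, I., van Raamsdonk, F.: Decreasing diagrams are complete for confluence.
Proc.\ ACM Program.\ Lang.\ 11 (POPL), Article 49 (2027). arXiv:2610.06368

\bibitem{FS01} Finkel, A., Schnoebelen, Ph.: Well-structured transition systems everywhere! Theoret.\ Comput.\ Sci.\ 256 (2001)

\bibitem{GF18} Gall, D., Fr\"uhwirth, T.: Confluence modulo equivalence with invariants in Constraint Handling Rules.
In: FLOPS (2018). arXiv:1802.03381

\bibitem{GL24} Ghosh, A., Lasota, S.: Equivariant ideals of polynomials. In: LICS (2024). arXiv:2402.17604

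\bibitem{Hae12} Haemmerl\'e, R.: Diagrammatic confluence for Constraint Handling Rules.
Theory and Practice of Logic Programming 12 (2012). arXiv:1210.2297

\bibitem{Hig52} Higman, G.: Ordering by divisibility in abstract algebras. Proc.\ London Math.\ Soc.\ (3) 2 (1952)

\bibitem{Huet80} Huet, G.: Confluent reductions: abstract properties and applications to term rewriting systems. J.~ACM 27(4) (1980)

\bibitem{JL24} Jan\v{c}ar, P., Leroux, J.: On the home-space problem for Petri nets and its Ackermannian complexity.
Logical Methods in Computer Science (2024). arXiv:2207.02697

\bibitem{KB70} Knuth, D.E., Bendix, P.B.: Simple word problems in universal algebras.
In: Computational Problems in Abstract Algebra. Pergamon (1970)

\bibitem{LNORW08} Lazi\'c, R., Newcomb, T., Ouaknine, J., Roscoe, A.W., Worrell, J.: Nets with tokens which carry data.
Fundamenta Informaticae 88(3) (2008)

\bibitem{Mayr84} Mayr, E.W.: An algorithm for the general Petri net reachability problem. SIAM J.\ Comput.\ 13(3) (1984)

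\bibitem{Min67} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{Post47} Post, E.L.: Recursive unsolvability of a problem of Thue. J.\ Symbolic Logic 12(1) (1947)

\bibitem{Pot96} Pottier, L.: The Euclidean algorithm in dimension $n$. In: ISSAC (1996)

\bibitem{RT07} Raiser, F., Tacchella, P.: On confluence of non-terminating CHR programs. In: CHR Workshop (2007)

\bibitem{RF11} Rosa-Velardo, F., de Frutos-Escrig, D.: Decidability and complexity of Petri nets with unordered data.
Theoret.\ Comput.\ Sci.\ 412 (2011)
\end{thebibliography}
\end{document}
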